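# A short counting proof of integrality for yard crane scheduling with a fixed request schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the integrality theorem of Galle, Barnhart and Jaillet for a single yard crane that stores, retrieves and relocates containers. The theorem concerns the linear program that remains once the order of the requests and their pick-up positions are fixed. Every extreme point of this program assigns each container to a single destination. If the weight on future relocations exceeds an explicit threshold, every optimal extreme point is entirely binary. We prove the first statement by one double count of the fractional variables, and deduce the second by strict convexity. The proof is self-contained and uses no alternating paths, network reformulation or total unimodularity.

**Keywords.** Combinatorial optimization; Integer programming; Yard Crane Scheduling Problem; Extreme points; Double counting

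## 1 Introduction

In a container terminal, every box that enters the yard or obstructs a retrieval has to be put on some stack. A nearby stack saves crane time now, while a low stack saves relocations later. Galle et al. (2018) capture this trade-off in a binary integer program. Their main theoretical result is that, for a fixed request schedule and a large enough weight on future relocations, the remaining decisions can be optimized by linear programming. Their local search heuristic is built on this fact.

The result is not immediate, because stack heights appear as coefficients in the constraints. In general the matrix is not totally unimodular and the polytope has fractional extreme points. The original proof follows chains of fractional variables and checks three families of perturbations over several pages.

We show that counting is enough. Each variable lies in at most two equations, and an equation that contains a fractional variable contains at least two. At an extreme point both bounds must be tight. Fractional height variables come in pairs, so they then fill their equations and leave no room for a fractional destination variable. The sizes of the height coefficients therefore play no role.

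Section 2 sets up the problem and Section 3 compares the argument with earlier work. Section 4 states the program and the results, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Problem description

The model and notation are those of Galle et al. (2018).

### 2.1 Problem geometry

One crane serves a set $\mathcal S_B$ of stacks of height at most $Z$, together with some input/output points. It starts at position $s^i$. An empty drive from $r$ to $s$ takes time $t^{(E)}_{rs}$, and a loaded drive from $s$ to $r$ takes time $t^{(L)}_{sr}$. The constant $v^z>0$ is the harmonic mean of the empty and loaded vertical speeds.

### 2.2 Requests

There are $\overline N$ requests, relocations included. They are served in crane cycles $k=1,\dots,\overline N$, each made of an empty drive and a loaded drive. Container $n$ is picked up at a position in $L_n$ and put down at a position in $E_n$. Write $\mathcal S^{(L)}=\bigcup_n L_n$ and $\mathcal S^{(E)}=\bigcup_n E_n$.

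Let $\mathcal S_R\subseteq\mathcal S_B$ consist of the stacks with a retrieval. For $r\in\mathcal S_R$, let $m_r$ be the lowest container to be retrieved from $r$, so that $L_{m_r}=\{r\}$. Nothing may be put on $r$ before $m_r$ has left. For $r\in\mathcal S_B$, the integer $\widetilde z_r\in\{0,\dots,Z\}$ is the final height of $r$ if it receives no container.

A *schedule* is a binary vector $w=(w_{nsk})$, with $s\in L_n$, in which every request $n$ and every cycle $k$ has exactly one entry equal to 1. It determines the request $\nu_k$ and the pick-up position $\sigma_k$ of cycle $k$ through $w_{\nu_k\sigma_kk}=1$. The original model also imposes precedence and service-order constraints on $w$. The results below hold with or without them.

### 2.3 Objective function

Besides drive times, the model charges each stack of final height $z$ the amount

$$\beta_z=\gamma\Big(z-\sum_{i=1}^z\frac1i\Big)-\frac{z(z+1)}{v^z}.\tag{1}$$

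The first term weights the expected number of blocking containers by $\gamma\geqslant0$, and the second accounts for vertical travel. *Condition (A)* is the inequality

$$\gamma>\frac{2Z(Z-1)}{v^z}.$$

## 3 Literature review and contributions

### 3.1 Yard crane scheduling

Galle et al. (2018) prove Theorems 1 and 2 below, under the same numbers. For Theorem 1, they treat retrievals separately from other requests. For the latter they introduce stacks linked through fractional solutions and prove a dichotomy for them (their Lemma 4). Each of the resulting three cases needs its own pair of perturbed solutions. They deduce Theorem 2 by an exchange among three heights.

### 3.2 Separable convex integer programs

The closest general result is due to Meyer (1977), who shows that an integer program with a separable convex objective and totally unimodular constraints can be solved by a single linear program. Hochbaum and Shanthikumar (1990) treat more general matrices, and Ahuja et al. (1993, Chapter 14) cover convex cost flows. This theory already shows that the fixed-schedule problem is tractable under Condition (A).

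Theorem 1 concerns all extreme points of a polytope that need not be integral. Reaching it through total unimodularity takes the following steps. One confines each stack load between its floor and ceiling to form an auxiliary transportation polytope. One proves that its matrix is totally unimodular and applies Hoffman and Kruskal (1956) to perturb a fractional assignment. Finally, one lifts the perturbation to the height variables. An argument with alternating paths and cycles can replace unimodularity, but it still has to construct a perturbation and lift it.

### 3.3 Counting at extreme points

Comparing the number of fractional variables with the number of tight constraints is a classical technique. Lenstra et al. (1990) use it for machine scheduling, and Lau et al. (2011) develop it systematically. The model for our proof is the treatment of assignment and bipartite matching in Lau et al. (2011, Chapters 1 and 3). There, a tight count forces all degrees to equal two, and the two sides of the graph then give dependent constraints.

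### 3.4 Contributions to the literature

Neither the theorems nor the counting technique is new. Our contribution is the following simplification.

1. We apply the count to the whole system, height variables included, and observe that these variables pair off. This proves Theorem 1 without an auxiliary polytope, a path construction or a lifting step. The only outside fact needed is that row rank equals column rank.

2. We give condensed versions of the convexity argument and the subproblem reformulation of Galle et al. (2018). The full result is thus proved without using any lemma of theirs.

Theorem 1 contains the theorem of Birkhoff (1946) on doubly stochastic matrices: take $\overline N$ storage requests and $\overline N$ stacks with one free slot each. Our proof of Theorem 1 adds only the pairing observation to a counting proof of this special case.

## 4 Binary integer program

### 4.1 Formulation

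Fix a schedule $w$. For $s\in\mathcal S^{(L)}$ and $r\in\mathcal S^{(E)}$, the variables $d^i_s$, $d^{(E)}_{rsk}$ (for $k\geqslant2$) and $d^{(L)}_{srk}$ indicate the first empty drive, the later empty drives and the loaded drives. For $r\in\mathcal S^{(E)}\cap\mathcal S_B$ and $z\in\{\widetilde z_r,\dots,Z\}$, the variable $f_{rz}$ indicates that stack $r$ ends at height $z$.

Let $D$ collect these variables. The polytope $\mathcal L(w)$ is defined by $0\leqslant D\leqslant1$ and the constraints below, imposed for all indices at which the variables exist:

$$\sum_s d^i_s=1,\qquad \sum_{r,s}d^{(E)}_{rsk}=1,\qquad \sum_{s,r}d^{(L)}_{srk}=1,\tag{2}$$

$$d^i_s=\sum_r d^{(L)}_{sr1},\qquad \sum_r d^{(E)}_{rsk}=\sum_r d^{(L)}_{srk},\qquad \sum_s d^{(E)}_{rsk}=\sum_s d^{(L)}_{s,r,k-1},\tag{3}$$

$$\sum_z f_{rz}=1,\qquad \sum_z zf_{rz}-\sum_{s,k}d^{(L)}_{srk}=\widetilde z_r,\tag{4}$$

$$\sum_{r\in E_n}d^{(L)}_{srk}\geqslant w_{nsk}\qquad(s\in L_n),\tag{5}$$

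$$\sum_s d^{(L)}_{srk}\leqslant\sum_{k'<k}w_{m_rrk'}\qquad(r\in\mathcal S_R).\tag{6}$$

The subproblem $\Pi(w)$ minimizes, over the binary points of $\mathcal L(w)$,

$$c^TD=\sum_s t^{(E)}_{s^is}d^i_s+\sum_{r,s,k}t^{(E)}_{rs}d^{(E)}_{rsk}+\sum_{s,r,k}t^{(L)}_{sr}d^{(L)}_{srk}+\sum_{r,z}\beta_zf_{rz}.$$

Condition (A) is used only through the following strict form of Jensen's inequality. Its two-point case is Lemma 2 of Galle et al. (2018).

**Lemma 1.** *Assume Condition (A). If a probability vector $\lambda$ on $\{0,\dots,Z\}$ has integer mean $h$ and $\lambda_h<1$, then $\sum_z\beta_z\lambda_z>\beta_h$.*

### 4.2 Relaxation of integrality conditions

#### 4.2.1 Subproblem reformulation

The destinations available in cycle $k$, and the stacks available in some cycle, are

$$\overline E_{\nu_k}=E_{\nu_k}\setminus\big\{r\in\mathcal S_R \mid m_r\notin\{\nu_1,\dots,\nu_{k-1}\}\big\},\qquad \overline{\mathcal S}_B=\mathcal S_B\cap\bigcup_k\overline E_{\nu_k}.$$

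Take a variable $d_{rk}$ for each $k$ and each $r\in\overline E_{\nu_k}$, and keep $f_{rz}$ for $r\in\overline{\mathcal S}_B$. The polytope $\overline{\mathcal L}(w)$ consists of the vectors $\overline D=(d,f)$ with entries in $[0,1]$ such that

$$\sum_r d_{rk}=1\qquad(k=1,\dots,\overline N),\tag{7}$$

$$\sum_z f_{rz}=1\qquad(r\in\overline{\mathcal S}_B),\tag{8}$$

$$\sum_z zf_{rz}-\sum_k d_{rk}=\widetilde z_r\qquad(r\in\overline{\mathcal S}_B).\tag{9}$$

The linear program $\Pi^L(w)$ minimizes, over $\overline{\mathcal L}(w)$,

$$\overline c^T\overline D=\sum_{r,k}\big(t^{(L)}_{\sigma_kr}+t^{(E)}_{r\sigma_{k+1}}\big)d_{rk}+\sum_{r,z}\beta_zf_{rz},$$

where the empty-drive term is omitted for $k=\overline N$.

Given $\overline D$, define $D=\Phi(\overline D)$ by keeping $f_{rz}$ for $r\in\overline{\mathcal S}_B$, setting

$$d^{(L)}_{\sigma_krk}=d_{rk},\qquad d^i_{\sigma_1}=1,\qquad d^{(E)}_{r\sigma_kk}=d_{r,k-1},\qquad f_{r\widetilde z_r}=1\ \ (r\notin\overline{\mathcal S}_B),\tag{10}$$

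and setting all other variables to zero. The next lemma gives the equivalence in Lemma 3 of Galle et al. (2018). It is needed only for Corollary 1.

**Lemma 2.** *For every schedule $w$, the map $\Phi$ is a bijection from $\overline{\mathcal L}(w)$ to $\mathcal L(w)$. It preserves binary points in both directions and changes the objective by a constant.*

#### 4.2.2 Integrality of the subproblem

**Theorem 1.** *For every schedule $w$, every extreme point $D^*=(d^*,f^*)$ of $\overline{\mathcal L}(w)$ has $d^*$ binary.*

*Sketch of the proof.* Restrict (7)–(9) to the fractional variables and the equations containing them. A double count shows that the resulting matrix is square and invertible, with exactly two variables in each row. The rows containing a fractional $d$ variable then sum to zero, so there are none. The full proof is in Appendix A. □

**Theorem 2.** *For every schedule $w$, if Condition (A) holds, then every extreme point of $\overline{\mathcal L}(w)$ that is optimal for $\Pi^L(w)$ is binary.*

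**Corollary 1.** *Let $w$ be a schedule and assume Condition (A). If $\Pi^L(w)$ is infeasible, so is $\Pi(w)$. Otherwise $\Pi^L(w)$ has an optimal extreme point, and $\Phi$ maps every such point to an optimal solution of $\Pi(w)$.*

**When Condition (A) fails.** Theorem 1 does not involve the costs and remains valid, but Theorem 2 can fail. Let $Z\geqslant2$ and take a single storage request whose only destination $r$ has $\widetilde z_r=Z-2$. The feasible height vectors are $(a,1-2a,a)$ with $0\leqslant a\leqslant\frac12$. The cost is affine in $a$, with slope $\frac{\gamma}{Z(Z-1)}-\frac2{v^z}$. The fractional extreme point $a=\frac12$ is therefore optimal exactly when Condition (A) fails.

## 5 Conclusion

For a fixed schedule, the integrality of the destination variables at extreme points follows from one count on Equations (7)–(9). The costs matter only for the height variables, and only because the increments of $\beta$ are strictly increasing. The same proof of Theorem 2 therefore applies to any height costs with strictly increasing increments, even if they differ between stacks.

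## References

Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Birkhoff, G. (1946). Tres observaciones sobre el álgebra lineal. *Universidad Nacional de Tucumán, Revista, Serie A*, 5:147–151.

Galle, V., Barnhart, C., and Jaillet, P. (2018). Yard crane scheduling for container storage, retrieval, and relocation. *European Journal of Operational Research*, 271(1):288–316.

Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862.

Hoffman, A. J. and Kruskal, J. B. (1956). Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press.

Lau, L. C., Ravi, R., and Singh, M. (2011). *Iterative Methods in Combinatorial Optimization*. Cambridge University Press.

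Lenstra, J. K., Shmoys, D. B., and Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271.

Meyer, R. R. (1977). A class of nonlinear integer programs solvable by a single linear program. *SIAM Journal on Control and Optimization*, 15(6):935–946.

## A Technical proofs

**Proof of Lemma 1.** By (1), the increments $\Delta_z=\beta_z-\beta_{z-1}$ equal $\gamma-\gamma/z-2z/v^z$ for $1\leqslant z\leqslant Z$. Condition (A) gives

$$\Delta_{z+1}-\Delta_z=\frac{\gamma}{z(z+1)}-\frac2{v^z}>0\qquad(1\leqslant z\leqslant Z-1).$$

We can thus choose $\mu$ with $\Delta_z<\mu$ for $z\leqslant h$ and $\Delta_z>\mu$ for $z>h$. Summing increments yields $\beta_z>\beta_h+\mu(z-h)$ for all $z\neq h$. Averaging with the weights $\lambda_z$ proves the claim. □

**Proof of Lemma 2.** Let $D\in\mathcal L(w)$. By (2), the loaded drives of cycle $k$ sum to 1. By (5) with $(n,s)=(\nu_k,\sigma_k)$, the positive ones start at $\sigma_k$ and end in $E_{\nu_k}$. By (6), they end in $\overline E_{\nu_k}$. Hence $d_{rk}=d^{(L)}_{\sigma_krk}$ satisfies (7).

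The three equations in (3) now give, in turn, $d^i=$ the unit vector at $\sigma_1$, then $d^{(E)}_{rsk}=0$ for $s\neq\sigma_k$, and then $d^{(E)}_{r\sigma_kk}=d^{(L)}_{\sigma_{k-1},r,k-1}$. Equations (4) become (8) and (9) for $r\in\overline{\mathcal S}_B$, and force $f_{r\widetilde z_r}=1$ for the other stacks. So $D$ is the image under $\Phi$ of a point of $\overline{\mathcal L}(w)$.

Conversely, substituting (10) shows that (7)–(9) imply (2)–(5), while (6) follows from (7) and the definition of $\overline E_{\nu_k}$. Since $\Phi$ copies every coordinate and otherwise inserts only zeros and ones, it is injective and preserves binary points in both directions. Finally,

$$c^T\Phi(\overline D)-\overline c^T\overline D=t^{(E)}_{s^i\sigma_1}+\sum_{r\in(\mathcal S^{(E)}\cap\mathcal S_B)\setminus\overline{\mathcal S}_B}\beta_{\widetilde z_r},$$

which does not depend on $\overline D$. □

**Proof of Theorem 1.** Call a variable *fractional* if its value at $D^*$ lies strictly between 0 and 1, and assume there is one. An equation *contains* every variable written in it, including a variable $f_{r0}$ with coefficient zero in (9). Let $M$ be the submatrix of (7)–(9) whose $q$ columns are the fractional variables and whose $p$ rows are the equations containing at least one of them.

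The columns of $M$ are linearly independent. Indeed, a nonzero $y$ with $My=0$, extended by zeros, would give $D^*\pm\epsilon y\in\overline{\mathcal L}(w)$ for small $\epsilon>0$. Hence $q\leqslant p$.

Every row contains at least two fractional variables. If it contains a fractional $f_{rz}$, then by (8) it contains a fractional partner $f_{rz'}$. Otherwise it contains a fractional $d_{rk}$, which cannot be alone because its coefficient is $\pm1$ and all data are integers. On the other hand, every variable is contained in at most two equations. The number $I$ of incidences between rows and fractional variables therefore satisfies

$$2p\leqslant I\leqslant 2q\leqslant 2p.$$

Equality holds throughout. So every row contains exactly two fractional variables, and every fractional variable lies in exactly two rows. Moreover $M$ is square, so its rows are linearly independent.

Now add up the rows of $M$ that contain a fractional $d$ variable. None of them contains a fractional $f$ variable, since with its partner this would make three. Each fractional $d_{rk}$ appears once with coefficient $+1$, in (7), and once with coefficient $-1$, in (9). The sum is therefore zero. By independence there are no such rows, so $d^*$ is binary. □

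**Proof of Theorem 2.** Let $(d^*,f^*)$ be an optimal extreme point and let $r\in\overline{\mathcal S}_B$. By (8) and (9), $(f^*_{rz})_z$ is a probability vector on $\{\widetilde z_r,\dots,Z\}$ with mean $h=\widetilde z_r+\sum_kd^*_{rk}$. By Theorem 1, $h$ is an integer. Replacing this vector by the unit vector at $h$ preserves (7)–(9). By Lemma 1, it strictly lowers the cost unless $f^*_{rh}=1$. Optimality thus gives $f^*_{rh}=1$, so $f^*$ is binary. □

**Proof of Corollary 1.** By Lemma 2, $\Pi(w)$ amounts to minimizing $\overline c^T\overline D$ over the binary points of $\overline{\mathcal L}(w)$. If this polytope is empty, $\Pi(w)$ is infeasible. Otherwise the linear objective attains its minimum at an extreme point. Every such point is binary by Theorem 2, and so is also optimal among the binary points. □
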